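# Attention Maps Are Enough: A Weight-Free Local Lipschitz Bound for Noisy Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing Lipschitz bounds for transformers multiply weight norms, even when they take the attention distribution into account. We prove that once Gaussian noise is added to the input and to the attention outputs, the attention maps alone control the local Lipschitz constant of the whole network. Two statistics matter: how far the rows exceed a fixed reference pattern, and the trace of the softmax Jacobian. The bound involves no query, key or MLP weights and no width, and the sequence length $N$ enters only through $\log\log N$. Lower bounds show that both statistics appear with the right exponent per layer. We also give a capped softmax that makes the bound global and independent of $N$, and we derive a whole-model guarantee for the JaSMin regularizer.

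## 1 Introduction

This paper asks whether the sensitivity of a transformer [2] can be read from its attention maps. Yudin et al. [1] showed that a head with attention map $P$ and query–key matrix $A$ satisfies

$$\|\mathcal J_{\mathtt{Attn}}(X)\|_2\le\|W^V\|_2\Big(\|P\|_2+2\|X\|_2^2\|A\|_2\max_i\|\mathcal M(P_{i,:})\|_2\Big),\tag{1}$$

where $\mathcal M(p)=\operatorname{diag}(p)-pp^\top$ is the softmax Jacobian. They proposed JaSMin, a penalty that sees only $P$, to control the Lipschitz constant of the full model. Inequality (1) does not justify this step by itself. It retains $\|A\|_2$, and passing to the full model brings in every MLP and normalization layer.

These quantities cannot be removed for a deterministic network, since a steep final MLP leaves all attention maps unchanged. Input noise of level $\sigma_0$ removes them, but gives only $\sqrt N/\sigma_0$ against perturbations of all tokens. Uniform attention followed by a threshold already attains this order. We show that noise on the attention outputs supplies what is missing.

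Our contributions are the following.

- We bound the local Lipschitz constant of a noisy transformer of any depth using only its attention maps at the given input (Theorem 1). Scores and MLPs may be arbitrary measurable functions.
- We show that each of the two terms in the per-layer factor is necessary (Theorem 2).
- We define a capped softmax under which such a bound holds at every input, with no dependence on $N$ (Theorem 3).
- We identify what the two JaSMin penalties control (Corollary 1).

## 2 Related Work

Kim et al. [3] proved that dot-product attention is not globally Lipschitz, and Castin et al. [4] studied its growth in $N$ on bounded sets. Following [1], Emadi [5] obtained distribution-aware, length-independent bounds for complete layers in a token-wise norm. These bounds contain the query and key norms, and verification methods such as [6] also work from the weights. Zhai et al. [7] bound attention entropy from below by weight norms and relate its collapse to instability. We instead deduce stability from the attention distribution.

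Noise injection underlies the certificates of [8, 9]. When the network is treated as a black box, the certified $\ell_\infty$ radius decays as the inverse square root of the input dimension [10]. For hard attention on strings, weight-free limitations follow from restrictions and circuit complexity [11, 12]. Sensitivity and noise stability of softmax transformers are studied in [13, 14].

Our proof borrows several tools. We use Razborov's encoding proof of Håstad's switching lemma [15, 16], bias amplification by restrictions from the coin problem [17], and a decision-tree estimate in the style of [18]. The exponential race is standard, see for example [22]. Our Gaussian sampler is a relative of Bernoulli factories [20], which also appear in recent work on Gaussian tilting [23]. It uses Poisson acceptance tests [25], stacked as in the soft local time method [21].

## 3 Notation and Background

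The input $X\in\mathbb R^{N\times D}$ has rows $x_i$, and $\|X\|_{\infty,2}=\max_i\|x_i\|_2$. The letters $C,c$ denote positive absolute constants.

A *noisy transformer* with $L$ layers and $H$ heads computes vectors $z_i^0,\dots,z_i^L$ for each token $i$. We call $\omega_i^\ell=(z_i^0,\dots,z_i^\ell)$ the token's *history*. With independent standard Gaussian vectors $G_i^\ell$, set $z_i^0=x_i+\sigma_0G_i^0$ and

$$P^{\ell,h}_{i,:}=\mathtt{sm}\Big(\big(S^{\ell,h}_{ij}(\omega_i^{\ell-1},\omega_j^{\ell-1})\big)_j\Big),\qquad z_i^\ell=\frac1H\sum_{h,j}P_{ij}^{\ell,h}\,v_j^{\ell,h}(\omega_j^{\ell-1})+\sigma G_i^\ell .\tag{2}$$

Here $\sigma_0>0$ and $0<\sigma\le1$. The scores $S$ and values $v$ are arbitrary measurable functions with $\|v\|_2\le1$. Fixed masks are allowed.

The residual stream of a token is a function of its position and history, and layer normalization bounds the values. Hence (2) covers standard transformers with any MLPs and positional encodings. If the projected values have norm at most $R$, the noise added to an attention block has standard deviation $\sigma HR$. This choice of units is the only place where a weight norm appears.

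The output is $F(X)=\mathbb E\,\phi(\omega_1^L)$ for a measurable $\phi$ with values in $[0,1]$, such as a class indicator. As a Gaussian convolution, $F$ is smooth. Its local Lipschitz constant is

$$\mathtt{Lip}(F;X)=\sup_{\|U\|_{\infty,2}\le1}|\partial_UF(X)|=\sum_i\|\nabla_{x_i}F(X)\|_2 .$$

For $\|U\|_{\infty,2}\le1$, differentiating the Gaussian density gives $\partial_UF=\sigma_0^{-1}\mathbb E[\phi\sum_i\langle G_i^0,U_i\rangle]$ and $|\partial_U^2F|\le N/\sigma_0^2$. Suppose two networks are coupled at $X$, with the same input noise, so that their outputs differ with probability at most $\delta$. Cauchy–Schwarz then gives

$$|\partial_UF(X)-\partial_U\tilde F(X)|\le\sqrt{N\delta}/\sigma_0.\tag{3}$$

## 4 A bound from attention maps alone

Fix deterministic row-stochastic *reference patterns* $Q^{\ell,h}$. They may describe uniform or causal attention, local windows, a fixed sink, or the noise-averaged maps at the input under study.

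**Definition 1.** Let $K\ge0$ and $0<\gamma\le1$. An input $X$ is *$(K,\gamma,\delta)$-regular* if, with probability at least $1-\delta$ over the noise, all attention rows computed at $X$ satisfy

$$P^{\ell,h}_{ij}\le e^KQ^{\ell,h}_{ij}\ \text{ for all }j,\qquad \operatorname{tr}\mathcal M(P^{\ell,h}_{i,:})\le\gamma.\tag{4}$$

For uniform $Q$, the parameter $K$ bounds the gap between $\log N$ and the min-entropy of a row. Since $\operatorname{tr}\mathcal M(p)=1-\|p\|_2^2$ lies between $1-\max_jp_j$ and $2(1-\max_jp_j)$, the parameter $\gamma$ measures the distance from categorical attention. The second condition is vacuous for $\gamma=1$.

**Theorem 1.** *Let*

$$\kappa=H+L\Big(K+\log\frac{3HL\log(3N)}{\sigma}\Big).$$

*If $X$ is $(K,\gamma,\delta)$-regular with $\delta\le e^{-C\kappa}/N$, then*

$$\mathtt{Lip}(F;X)\le\frac1{\sigma_0}\Big(C\kappa+C\,\frac{\gamma\sqrt\kappa}{\sigma}\Big)^L.\tag{5}$$

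*For $\gamma=1$ it suffices that $\delta\le1/N$.*

*Proof.* The argument occupies Appendices A–D. ∎

The proof encodes a perturbation of $X$ as a small bias in independent random bits. It maintains, layer by layer, a simulation in which each token reads only $O(\kappa)$ bits. Passing through a layer requires fixing most bits at random, which multiplies the bias of the others by the factor in (5).

### 4.1 Is the bound tight?

**Theorem 2.** *Let $D=H=1$, $L\ge1$ and $\gamma,\sigma\in(0,1]$.*

*(a) If $K\ge1$ and $N\ge(e^K/\sigma)^{CL}$ is odd, there is a network for which $X=0$ is $(K,\gamma,e^{-\sqrt N})$-regular and*

$$\mathtt{Lip}(F;0)\ge\sigma_0^{-1}\big(c\gamma\sqrt K/\sigma\big)^L.$$

*(b) If $K\ge C$ and $\sigma\le(2K)^{-1/2}$, there is a network with $N\le2e^{KL}$ for which $X=0$ is $(K,\gamma,0)$-regular and*

$$\mathtt{Lip}(F;0)\ge\sigma_0^{-1}(cK)^{L}/\sqrt K.$$

*Proof.* The constructions are in Appendix E. ∎

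Fix $L$, let $e^{-K}\le\sigma\le(2K)^{-1/2}$, and take the least admissible $N$ in (a). Both examples satisfy the hypothesis of Theorem 1 with $\kappa=O_L(K)$. In this range, (5) is therefore optimal up to a depth-dependent constant when $\gamma\ge\sigma\sqrt K$. For smaller $\gamma$, it is optimal up to one further factor $\sqrt K$ for the whole network.

### 4.2 Relation to earlier bounds

In (1) and in [5], a norm of the softmax Jacobian multiplies the scale of the scores. Theorem 1 replaces that scale by $\sqrt\kappa/\sigma$, however large the weights are, and it removes the MLP and normalization constants altogether. Those earlier bounds hold without noise, whereas ours needs it. Relative to black-box smoothing, the factor $\sqrt N$ becomes a power of $\log\log N$ when $K,H,L,\sigma$ are fixed.

The trace in (4) cannot be replaced by the spectral norm used in (1). Take $\gamma=1$ in Theorem 2(a) and split the sink of that construction into $N$ equal copies. This preserves $F$ and $K$, while $\|\mathcal M(P_{i,:})\|_2\le\max_jP_{ij}=O(e^K/N)$. Uniform attention is thus stable because $K$ is small, and its small spectral norm brings no further gain.

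## 5 From local to global: a capped softmax

A gradient bound at one point does not certify a ball, since an attacker may change the attention maps. A small modification of softmax closes this gap. For $M\ge1$, a softmax row $p$ and its reference row $Q$, define

$$\tilde p_j=p_j\int_0^{MQ_j/p_j}\exp\Big(-\sum_k\min\{tp_k,MQ_k\}\Big)\,dt,\tag{6}$$

with $\tilde p_j=0$ if $p_j=0$. The integrand is piecewise exponential, so a row can be computed by one sort. Let $F_M$ be the output of the network in which every row is replaced by (6).

**Theorem 3.** *Let $\kappa_M=H+L\log(2HM/\sigma)$. For all inputs $X,X'$,*

$$|F_M(X)-F_M(X')|\le\frac1{\sigma_0}\Big(C\kappa_M+C\frac{\sqrt{\kappa_M}}\sigma\Big)^L\|X-X'\|_{\infty,2}.\tag{7}$$

*If $X$ is $(K,1,\delta)$-regular for the original network, then*

$$|F(X)-F_M(X)|\le\delta+(4M/\sigma)^L\exp(-Me^{-K}).\tag{8}$$

*Proof.* This is shown in Appendix D. ∎

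Neither estimate involves $N$. The capped model reproduces the original on regular inputs once $M$ is large, and a fixed classification margin certifies a radius independent of length. The two estimates also constrain the unmodified model. An attack well inside this radius can succeed only by destroying regularity, which is visible in the attention maps of the attacked input.

## 6 What JaSMin controls

Let $p_{(k)}$ be the $k$-th largest entry of $p$ and $g_k(p)=p_{(k)}(1-p_{(k)}+p_{(k+1)})$. The penalties of [1] sum, over heads and layers, the row maximum of $\log g_1$ (JaSMin$_0$) or of $\log(g_1/g_k)$ (JaSMin$_k$).

**Corollary 1.** *Consider an unmasked network and $2\le k<N$. If the JaSMin$_k$ penalty at $X$ is at most $J$ with probability at least $1-1/N$, then (5) holds with $\gamma=1$ and $K=J+\log\frac N{k-1}$.*

*Proof.* By [1, Theorem 2], $g_1\ge g_k$. All summands of the penalty are therefore nonnegative, so each is at most $J$. Moreover, $g_1\ge p_{(1)}(1-p_{(1)})$ and $g_k\le p_{(k)}\le(1-p_{(1)})/(k-1)$. Hence $p_{(1)}\le e^J/(k-1)$. Apply Theorem 1 with uniform $Q$. ∎

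The ratio penalty thus controls the entire noisy model with no penalty on query, key or MLP weights. Taking $k$ proportional to $N$ keeps $K$ bounded.

The two branches of JaSMin$_0$ act on different parameters. If $p_{(1)}\le1/2$, then $p_{(1)}\le2g_1$, which bounds $K$. If $p_{(1)}\ge1/2$, then $\operatorname{tr}\mathcal M(p)\le4g_1$, which bounds $\gamma$. By Theorem 2(b), the second branch leaves a cost of order $K$ per layer when the selected token depends on the input. A fixed sink avoids this cost because it can be absorbed into $Q$.

## 7 Conclusion

For noisy transformers, two statistics of the attention maps determine the worst-case local Lipschitz constant, to the accuracy stated in Section 4.1. Capping the maps makes the guarantee global. The exponential dependence on depth is unavoidable. Our absolute constants are too large for numerical certificates, and we have not measured the effect of the noise on accuracy. We also leave open whether the $\log\log N$ in Theorem 1 is needed.

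## References

1. N. Yudin, S. Kudriashov, A. Gaponov, M. Rakhuba. Pay attention to attention distribution: a new local Lipschitz bound for transformers. arXiv:2507.07814, 2025.
2. A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
3. H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML, 2021.
4. V. Castin, P. Ablin, G. Peyré. How smooth is attention? ICML, 2024.
5. S. M. Emadi. Exact attention sensitivity and the geometry of transformer stability. arXiv:2602.18849, 2026.
6. M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.
7. S. Zhai et al. Stabilizing transformer training by preventing attention entropy collapse. ICML, 2023.
8. M. Lecuyer et al. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
9. J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
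10. A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.
11. M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL, 2020.
12. Y. Hao, D. Angluin, R. Frank. Formal language recognition by hard attention transformers. TACL, 2022.
13. M. Hahn, M. Rofin. Why are sensitive functions hard for transformers? ACL, 2024.
14. T. Haris, Z. Zhang, Y. Yoshida. Noise stability of transformer models. arXiv:2602.08287, 2026.
15. J. Håstad. Almost optimal lower bounds for small depth circuits. STOC, 1986.
16. P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.
17. G. Cohen, A. Ganor, R. Raz. Two sides of the coin problem. RANDOM, 2014.
18. R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. SIAM J. Comput., 2007.
19. K. Amano. Bounds on the size of small depth circuits for approximating majority. ICALP, 2009.
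20. Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.
21. S. Popov, A. Teixeira. Soft local times and decoupling of random interlacements. J. Eur. Math. Soc., 2015.
22. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
23. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
24. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
25. A. Beskos, O. Papaspiliopoulos, G. Roberts. Retrospective exact simulation of diffusion sample paths with applications. Bernoulli, 2006.

## A Sampling a Gaussian with unknown mean

**Lemma 1.** *For every integer $w\ge1$ there is a randomized map $\mathcal G$ of $42w$ vectors with the following property. If its inputs are i.i.d. from any law $\lambda$ on the unit ball of $\mathbb R^D$ with mean $\mu$, its output is within $2e^{-w}$ of $\mathcal N(\mu,I/w)$ in total variation.*

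*Proof.* Let $Y$ be a bounded real random variable, and put $\psi(t)=\mathbb E(t-Y)_+$. The function $e^{t-\psi(t)}$ increases from $0$ to $e^{\mathbb EY}$ and has derivative $\Pr(Y>t)e^{t-\psi(t)}$ almost everywhere. Hence, for an independent $\mathcal E\sim\mathrm{Exp}(1)$,

$$e^{\mathbb EY}=\mathbb E\int_{-\infty}^Ye^{t-\psi(t)}dt=\mathbb E\,e^{Y-\psi(Y-\mathcal E)}.\tag{9}$$

A *trial* draws independent $u\sim\lambda$, $G\sim\mathcal N(0,I)$ and $\mathcal E$. It sets $z=u+G$ and $f(u')=(\langle z,u-u'\rangle-\mathcal E)_+$. It accepts $z$ if two independent tests pass, with respective probabilities $e^{(\|u\|^2-1)/2}$ and $e^{-\int f\,d\lambda}$.

Let $\varphi$ be the standard Gaussian density. Applying (9) to $Y=\langle z,u\rangle$ for fixed $z$ shows that the sub-density of accepted points is $e^{-1/2}\varphi(z)e^{\langle z,\mu\rangle}$. So a trial accepts with probability at least $e^{-1/2}>0.6$, and an accepted point has law $\mathcal N(\mu,I)$. Run $5w$ trials and average the first $w$ accepted points. By Hoeffding's inequality, there are too few with probability at most $e^{-w}$.

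It remains to perform the second tests using samples. Let $f_r$ belong to trial $r$, and let $\Sigma_r=f_1+\dots+f_r$. Take i.i.d. $u_k'\sim\lambda$ and the arrival times $T_k$ of an independent unit-rate Poisson process. Trial $r$ passes if no $k$ satisfies

$$\Sigma_{r-1}(u_k')<T_k\le\Sigma_r(u_k').$$

The points $(u'_k,T_k)$ form a Poisson process of intensity $\lambda\otimes dt$. Given the trial data, these regions are disjoint and have measures $\int f_r\,d\lambda$. The tests are therefore independent and have the required probabilities.

Finally, discard all points with $k>37w$. Since $f_r(u')\le2+|\langle G_r,u_r-u'\rangle|$, we have $\mathbb Ee^{\Sigma_{5w}(u')}\le(2e^4)^{5w}\le e^{24w}$. As $\mathbb Ee^{-T_k}=2^{-k}$, some discarded point lies in one of the regions with probability at most $e^{24w}2^{-37w}\le e^{-w}$. In total we use $5w+37w$ samples. ∎

## B Guarded attention

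Fix $M\ge1$ and $\gamma\in(0,1/2]\cup\{1\}$. Consider row $i$ of one head, with weights $W_j=e^{S_{ij}}$, values $v_j$ and reference row $Q$. Masked tokens are ignored, and ties are broken by index.

If $\gamma\le1/2$, the *anchor* $j^*$ is the token of largest weight among those with $Q_j\ge1/M$, and $v^*=v_{j^*}$. If $\gamma=1$ or no such token exists, there is no anchor and $v^*=0$. Obtain $W'$ from $W$ by multiplying the anchor's weight by $\gamma$.

Draw independent clocks $E_j\sim\mathrm{Exp}(1)$. The *pool* is $\{j:E_j\le MQ_j\}$, and the *winner* $J$ minimizes $E_j/W_j'$ over the pool. The *label* $(a,b)$ is $(0,0)$ if the pool is empty or $J=j^*$, and is $(v_J-v^*,1-\gamma)$ otherwise. With $(\bar a,\bar b)$ its mean over the clocks, define

$$\tilde y=v^*+\frac{\gamma\bar a}{1-\bar b}.\tag{10}$$

The *guarded network*, with output $\tilde F$, uses $\tilde y$ in place of $y=\sum_jP_jv_j$ in every row. For $\gamma=1$, conditioning on $t=E_j/P_j$ shows that $\Pr(J=j)$ equals (6). In that case $\tilde F=F_M$ and $\bar b=0$.

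**Lemma 2.** *(i) Changing the histories of a set $B\not\ni i$ of tokens changes $\tilde y$ by at most $6MQ(B)/\gamma$ and $\bar b$ by at most $MQ(B)$.*

*(ii) Suppose the row satisfies (4) and $M=\tau e^K/\gamma$, where $\tau\ge1$ or $\gamma=1$. Then $\|\tilde y-y\|\le6e^{-\tau}/\gamma$ and $\bar b\le\frac12+e^{-\tau}$.*

*Proof.* We always have $\|a\|\le2$ and $1-\bar b\ge\gamma$, so $\|\tilde y\|\le3$. If $v^*$ is fixed and the label changes with probability $\epsilon$, then $\bar b$ changes by at most $\epsilon$, and (10) by at most $4\epsilon+2\epsilon/\gamma\le6\epsilon/\gamma$.

(i) The claim is trivial if $MQ(B)\ge1$. Otherwise $B$ contains no possible anchor. The label then changes only if the pool meets $B$, which has probability at most $MQ(B)$.

(ii) First let all tokens take part in the race. For $\gamma=1$ this gives $\bar a=y$ and $\bar b=0$. For $\gamma\le1/2$, the largest probability satisfies $P^*\ge1-\gamma\ge1/2$. Its token has $Q_j\ge e^{-K}/2\ge1/M$ and is the anchor. With $Z=\gamma P^*+1-P^*\in[\gamma,2\gamma]$, we get $\bar a=(y-v^*)/Z$ and $1-\bar b=\gamma/Z$. In both cases (10) equals $y$ and $\bar b\le1/2$.

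The normalized weights $P'_j=W'_j/\sum_kW'_k$ are at most $e^KQ_j/\gamma$, and $\min_jE_j/P_j'$ has law $\mathrm{Exp}(1)$. When this minimum is at most $\tau$, the overall winner lies in the pool. Restricting to the pool thus changes the label with probability at most $e^{-\tau}$. ∎

## C Simulation by shallow decision trees

A *decision list of width $k$* is a finite sequence of labelled terms, each a conjunction of at most $k$ literals, ending with the empty term. Its value is the label of the first satisfied term.

To *evaluate* a list from a partial assignment, find its first term that is not falsified. Stop if that term is satisfied. Otherwise query all its unassigned variables and repeat. The list is *undecided* if this requires a query. A *$q$-random restriction* leaves each bit free with probability $q$ and otherwise fixes it to a fair sign, independently across bits.

**Lemma 3.** *Let $q\le1/2$. Fix lists $\mathcal D_1,\dots,\mathcal D_n$ of width $k$ and positive integers $t_1,\dots,t_n$ with sum $t$. Evaluate the lists in order from a $q$-random restriction $\rho$, keeping all answers. The probability that some sequence of answers leads to exactly $t_r$ queries in $\mathcal D_r$ for every $r$ is at most $(16qk)^t$.*

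*Proof.* This is Razborov's encoding. Choose such a run for $\rho$, and let $T_1,T_2,\dots$ be the terms at which queries occur. Extend $\rho$ to $\rho^*$ by giving the variables queried at each $T_r$ the values that satisfy $T_r$. For each query, record its position in the term, its actual answer, and whether it is the last query of that term. There are at most $(4k)^t$ records.

The record and $\rho^*$ determine $\rho$. Indeed, suppose the variables queried before $T_r$ have been identified and reset to their actual answers. The counts $t_1,\dots,t_n$ identify the current list. Its terms before $T_r$ are falsified and $T_r$ is satisfied, so we can find $T_r$ and continue.

Finally, $\Pr(\rho)=(2q/(1-q))^t\Pr(\rho^*)\le(4q)^t\Pr(\rho^*)$. Sum over $\rho^*$ and the records. ∎

For an integer $w\ge H$, put

$$m=42w,\quad\eta=\min\Big\{\frac16,\frac{\sigma\sqrt w}{48\gamma}\Big\},\quad q=\frac{2^{-17}\eta}{w},\quad\Lambda_w=\frac{\sqrt{42}}{\sigma_0q^{L}},\quad\Gamma=\frac{104HM}{\gamma\sigma}.$$

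Note that $\Lambda_w\le\sigma_0^{-1}(Cw+C\gamma\sqrt w/\sigma)^L$. Let $\delta'$ be the probability that some row of the guarded network at $X$ has $\bar b>3/5$.

**Proposition 1.** *For every $U$ with $\|U\|_{\infty,2}\le1$ there is a polynomial $\Pi_w(s)=\sum_nc_ns^n$ with $|c_n|\le\Lambda_w^n$ such that*

$$|\tilde F(X+sU)-\Pi_w(s)|\le4\Gamma^L(e^{-w}+\delta')\qquad\text{for }|s|\le1/(\sqrt m\,\Lambda_w).$$

*Proof.* Let $\theta_\ell=sq^{-\ell}/(\sigma_0\sqrt w)$, so that $|\theta_\ell|\le1/m$ for $\ell\le L$. Start with $Nm$ independent signs of mean $\theta_0$.

A sign of mean $\theta_{\ell-1}$ is a mixture of a fair sign, with weight $1-q$, and a sign of mean $\theta_\ell$, with weight $q$. We can therefore generate the bits through $L$ successive $q$-random restrictions, whose law does not depend on $s$. Given the first $\ell$ restrictions, the free bits are independent with mean $\theta_\ell$.

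At level $\ell$ we give each token a decision tree of depth at most $m$ in these free bits, which outputs a simulated history. The trees depend on the first $\ell$ restrictions and on independent auxiliary randomness, but not on $s$.

**Level 0.** Token $i$ reads its own bits $\xi_1,\dots,\xi_m$ and outputs $x_i+\sigma_0\sqrt w\,\mathcal G(\xi_1U_i,\dots,\xi_mU_i)$. By Lemma 1, this is within $2e^{-w}$ of $\mathcal N(x_i+sU_i,\sigma_0^2I)$.

**Attention as decision lists.** Suppose level $\ell-1$ is built, and fix token $i$. Each leaf of a tree corresponds to a term of width at most $m$, so the token's own history is a decision list. For each head, the anchor value is also a list: for each leaf of token $i$, enumerate the pairs (possible anchor, leaf of its tree) by decreasing score.

For fixed clocks, the label $(a,b)$ is a list too. Refine each entry of the anchor list by enumerating the pairs (pool token, leaf) in order of increasing $E_j/W_j'$. End each such block with the unrefined term and label $(0,0)$. If there is no anchor, refine the leaves of token $i$ directly. Contradictory terms are deleted.

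All these lists have width at most $3m$. Random clocks give a finitely supported law $\nu_h$ on label lists for head $h$, whose mean value is $(\bar a,\bar b)$.

**The procedure of token $i$.** Starting from the $\ell$-th restriction, and with its own auxiliary randomness, the token does the following.

*Step 1.* It evaluates its own history and its $H$ anchor values.

*Step 2.* For $h=1,\dots,H$ in turn, while the undecided lists have $\nu_h$-mass above $\eta$, it draws a list from $\nu_h$ conditioned on being undecided and evaluates it. Each draw causes a query, so this terminates.

Let $\mathcal U_h$ be the set of lists that are undecided at the end of this step. The other lists contribute a known amount $(a_0,b_0)$ to $(\bar a,\bar b)$. The token *aborts* if $b_0>2/3$ for some head.

*Step 3.* A *probe* of head $h$ does the following. With probability $\nu_h(\mathcal U_h)/\eta$ it draws a list from $\nu_h(\cdot\mid\mathcal U_h)$, evaluates it and returns its value. Otherwise it returns $(0,0)$. For fixed bits, its mean $(a_1,b_1)$ satisfies $(\bar a,\bar b)=(a_0,b_0)+\eta(a_1,b_1)$. With $r_h=a_0/(1-b_0)$, we have $\|r_h\|\le6$ and

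$$\frac{\bar a}{1-\bar b}-r_h=\sum_{n\ge1}\Big(\frac\eta{1-b_0}\Big)^n(a_1+r_hb_1)\,b_1^{n-1}.$$

Choose $h$ uniformly and $n\ge1$ with probability $2^{-n}$. Make $n$ probes $(a^{(1)},b^{(1)}),\dots,(a^{(n)},b^{(n)})$ of head $h$, and form

$$u=\frac1{48\eta}\Big(\frac{2\eta}{1-b_0}\Big)^n\big(a^{(1)}+r_hb^{(1)}\big)\,b^{(2)}\cdots b^{(n)}.$$

Since $2\eta/(1-b_0)\le6\eta\le1$, we have $\|u\|\le1$. The head average of (10) equals $y_0+48\gamma\eta\,\mathbb Eu$, where $y_0=\frac1H\sum_h(v_h^*+\gamma r_h)$ is known.

The token draws $m$ independent copies of $u$ and computes $y_0+48\gamma\eta\,\mathcal G(u_1,\dots,u_m)$. It adds independent Gaussian noise of variance $\sigma^2-(48\gamma\eta)^2/w\ge0$ per coordinate and appends the result to its history.

We cut the procedure off if it needs more than $120w$ probes or more than $m$ queries. After an abort or cutoff, it outputs a fixed history. For fixed auxiliary randomness, it is then a decision tree of depth at most $m$.

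**Cutoffs are rare.** The number of probes is a sum of $42w$ geometric variables of mean 2. It exceeds $120w$ with probability $\Pr(\mathrm{Bin}(120w,\frac12)<42w)\le e^{-w}$.

For the query cutoff, condition on the trees of level $\ell-1$ and on the choices of $h$ and $n$, and impose only the probe cutoff. Call an evaluation *active* if it makes a query. The *pattern* of a run with $t$ queries consists of:

- the active lists of Step 1;
- the number of draws for each head in Step 2;
- the indices of the active probes;
- the number of queries in each active evaluation.

For $t>m$, the number of patterns is at most $2^{H+1}\cdot2^{t+H}\cdot2^{120w}\cdot2^t\le2^{5t}$.

Given the restriction, the bits and the past of the run, each randomly drawn list has a sub-probability law bounded by $\nu_h/\eta$. For a fixed pattern, the joint law of the active random lists is thus at most $\eta^{-t}$ times a product of the laws $\nu_h$. This product does not depend on the $\ell$-th restriction, and inactive evaluations do not change the partial assignment. By Fubini's theorem and Lemma 3, the pattern has probability at most $(48qm/\eta)^t\le2^{-6t}$. The query cutoff therefore has probability at most $\sum_{t>m}2^{-t}\le e^{-w}$.

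**Coupling with the guarded network.** We couple the simulation with the guarded network at $X+sU$, one level at a time. Let $e_\ell$ be the supremum, over $i$ and admissible $s$, of the probability that the two histories of token $i$ differ at level $\ell$. We can arrange $e_0\le2e^{-w}$.

At level $\ell$, condition on all bits and restrictions, on all earlier levels, and on Steps 1–2, ignoring cutoffs. The simulated outputs are then independent across tokens. By Lemma 1, a token that does not abort is within $2e^{-w}$ of a Gaussian of covariance $\sigma^2I$, centred at its guarded mean computed from the simulated histories. Couple each token maximally with its guarded counterpart, independently across tokens. This preserves the law of the guarded network.

Let $B$ be the set of tokens whose histories differ at level $\ell-1$. Since $Q$ is deterministic, $\mathbb E\,Q(B)\le e_{\ell-1}$ for every reference row. Gaussians of covariance $\sigma^2I$ with means at distance $d$ are within $d/(2\sigma)$ in total variation. By Lemma 2(i), the event $i\in B$ and the difference of means together contribute at most $(1+3M/(\gamma\sigma))e_{\ell-1}$ to $e_\ell$.

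It remains to bound aborts. An abort implies that the simulated $\bar b$ exceeds $2/3$ for some head. Then either the guarded network has $\bar b>3/5$, or $i\in B$, or $MQ(B)>1/15$ for some head. At $s=0$ this has probability at most $\delta'+(1+15HM)e_{\ell-1}$. Aborting before the cutoff is an event decided by a tree of depth $m$. At any admissible $s$, its probability is therefore larger by a factor of at most $(1+1/m)^m<3$. Altogether,

$$e_\ell\le\tfrac12\Gamma e_{\ell-1}+4e^{-w}+3\delta',\qquad\text{so}\qquad e_L\le4\Gamma^L(e^{-w}+\delta').$$

**The polynomial.** Let $\Pi_w(s)$ be the expectation of $\phi$ on the simulated history of token 1. Pad its tree with dummy queries to depth exactly $m$. The successive answers are $m$ independent signs of mean $\theta_L=s\Lambda_w/\sqrt m$, and the output is a function $f\colon\{\pm1\}^m\to[0,1]$ of them. The coefficient of $\theta_L^n$ in $\mathbb Ef$ is $\sum_{|I|=n}\hat f(I)$. By Cauchy–Schwarz and Parseval, its modulus is at most $\binom mn^{1/2}\le m^{n/2}$. Averaging over trees gives $|c_n|\le\Lambda_w^n$. ∎

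## D Proofs of Theorems 1 and 3

We pass from approximations to derivatives by a dyadic argument, as in Bernstein's inverse theorem.

**Proposition 2.** *If $w\ge\max\{H,2L\log\Gamma\}$ is an integer and $\delta'\le2e^{-w}/N$, then $\mathtt{Lip}(\tilde F;X)\le C\Lambda_w$.*

*Proof.* Fix $U$. Let $\Delta(s)=(\tilde F(X+sU)-\tilde F(X))/s$ and $s_n=2^{-n}/(\sqrt{42w}\,\Lambda_w)$. Since $w\ge8L$, we have $\Lambda_{w+2n}\le e^{n/4}\Lambda_w$ and $\sqrt{w+2n}\le e^{n/8}\sqrt w$. Proposition 1 with parameter $w+2n$ therefore applies on $[0,s_n]$.

Compare $\Delta(s_n)$ and $\Delta(s_{n+1})$ with the linear coefficient of $\Pi_{w+2n}$. Using $\Gamma^L\le e^{w/2}$, we obtain

$$|\Delta(s_n)-\Delta(s_{n+1})|\le3s_ne^{n/2}\Lambda_w^2+24\,e^{w/2}\,\frac{e^{-w-2n}+\delta'}{s_n}.$$

The same comparison gives $|\Delta(s_0)|\le C\Lambda_w$. As $e^{1/2}<2<e^2$, summation yields

$$|\Delta(s_n)|\le C\Lambda_w+Ce^{w/2}\delta'/s_n\qquad\text{for all }n.$$

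Take the first $n$ with $s_n\le\sigma_0/N$. Then $1/s_n\le\max\{1/s_0,2N/\sigma_0\}$, so the last term is at most $C\Lambda_w$. Finally, $|\partial_U\tilde F(X)-\Delta(s_n)|\le Ns_n/\sigma_0^2\le1/\sigma_0\le\Lambda_w$. ∎

*Proof of Theorem 1.* Replace $\gamma$ by $\max\{\gamma,\sigma\}$, and then by 1 if it exceeds $1/2$. This affects (5) only through $C$. Set

$$w=\lceil C_0\kappa\rceil,\qquad\tau=2w+2\log N,\qquad M=\tau e^K/\gamma .$$

Then $\Gamma\le208\,Hwe^K\sigma^{-3}\log(3N)$. From $\log w\le\log(4L)+w/(4L)$ we get $2L\log\Gamma\le C_1\kappa+w/2$, where $C_1$ does not depend on $C_0$. This is at most $w$ for $C_0$ large.

Couple the original and guarded networks at $X$ with the same input noise. As long as they agree and (4) holds, Lemma 2(ii) lets us match each new vector except with probability $3e^{-\tau}/(\gamma\sigma)$. It also gives $\bar b\le3/5$. The total failure probability is at most

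$$\delta+3NLe^{-\tau}/(\gamma\sigma)\le\delta+e^{-w}/N.$$

If $\delta\le e^{-w}/N$, then $\delta'\le2e^{-w}/N$. If $\gamma=1$, then $\delta'=0$ whatever the value of $\delta$. In both cases Proposition 2 applies. Since $\delta\le1/N$, inequality (3) gives $\mathtt{Lip}(F;X)\le C\Lambda_w+\sqrt2/\sigma_0$, which implies (5). ∎

*Proof of Theorem 3.* Take $\gamma=1$, so that $\tilde F=F_M$ and $\delta'=0$ at every input. Apply Proposition 2 with $w=\lceil C\kappa_M\rceil$ and integrate along the segment from $X$ to $X'$. This proves (7).

For (8), couple the original and capped networks token by token, and put $\tau=Me^{-K}$. Let $d_\ell$ be the largest probability, over $i$, that the original rows satisfy (4) through layer $\ell$ and the two histories of token $i$ differ at level $\ell$. Then $d_0=0$, and the two parts of Lemma 2 give

$$d_\ell\le(1+3M/\sigma)\,d_{\ell-1}+3e^{-\tau}/\sigma .$$

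Hence $d_L\le(4M/\sigma)^Le^{-\tau}$, and the outputs differ with probability at most $\delta+d_L$. ∎

## E Proof of Theorem 2

In both parts we differentiate along $X=s\mathbf 1$ and take $\phi=\mathbf 1[z_1^L>0]$. Let $\Phi$ be the standard normal distribution function.

**(a)** Write $N=2n+1$ and $\beta=\sqrt{2K}$, and let $W(\zeta)=\exp(\beta\min\{\zeta,\beta\}-\beta^2/2)$. Then $W\le e^K$, and a standard normal $G$ satisfies $\mathbb EW(G)\le1$ and $\mathbb EW'(G)=\beta/2$. Both $W$ and $W'$ have total variation at most $V=2\beta e^K$.

All rows of a layer are equal. Token 1 is a sink with value $0$ and weight $4/\gamma$. The other tokens carry signs $\epsilon_j$, with $n$ of each sign. Token $j$ has value $\epsilon_j$ and weight $W(\epsilon_j\zeta_j)/(2n)$, where $\zeta_j$ is $z_j^{\ell-1}$ divided by its noise level. With $Q_{i1}=1/2$ and $Q_{ij}=1/(4n)$ otherwise, $P\le e^KQ$ always holds.

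At layer $\ell$ we have $\zeta_j=\alpha_{\ell-1}+G_j^{\ell-1}$, where $\alpha_0=s/\sigma_0$, $\alpha_\ell=y_\ell/\sigma$, and $y_\ell$ is the common attention output. Let $Z_\pm$ be the total weights of the two sign groups, and let $Z_\pm'$ be the same sums with $W'$ in place of $W$. Then

$$y_\ell=\frac{Z_+-Z_-}{4/\gamma+Z_++Z_-},\qquad\frac{dy_\ell}{d\alpha_{\ell-1}}=\frac{(1-y_\ell)Z_+'+(1+y_\ell)Z_-'}{4/\gamma+Z_++Z_-}\ge0.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [24], the empirical distribution function of $n$ standard normals is uniformly within $\varepsilon=n^{-1/4}$ of $\Phi$, except with probability $2e^{-2\sqrt n}$. This holds for the variables $\epsilon_jG_j^{\ell-1}$ in both groups and all layers, except with probability $4Le^{-2\sqrt n}\le e^{-\sqrt N}$.

On this event, integration by parts shows that $Z_\pm$ and $Z_\pm'$ are within $V(\varepsilon+|\alpha_{\ell-1}|)/2$ of $\frac12\mathbb EW(G)$ and $\beta/4$, respectively. At $s=0$, induction gives

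$$\varepsilon+|\alpha_\ell|\le(2V/\sigma)^\ell\varepsilon\le1/50,$$

where the last inequality uses the assumption on $N$. Consequently $|y_\ell|\le0.01$, $Z_++Z_-\le1.01$ and $Z_+'+Z_-'\ge0.49\beta$.

The mass outside the sink is then at most $\gamma/2$, so (4) holds. Moreover, $dy_\ell/d\alpha_{\ell-1}\ge\beta\gamma/11$ in every layer.

We have $F(s\mathbf 1)=\mathbb E\,\Phi(\alpha_L)$. The map $s\mapsto\alpha_L$ is nondecreasing, has a deterministic Lipschitz constant, and is almost surely differentiable at $0$. Differentiating under the expectation gives

$$\mathtt{Lip}(F;0)\ge\frac{\Phi'(1)}{2\sigma_0}\Big(\frac{\beta\gamma}{11\sigma}\Big)^L.$$

**(b)** We adapt the amplification trees used for approximate majority [19]. The tokens are the nodes of a tree of height $L$ with root 1. Internal nodes other than the root have $n=\lfloor e^K\rfloor$ children, and the root has $n'\le n$ children. A leaf *fires* if $z^0>\vartheta\sigma_0$, and a node of height $\ell\ge1$ fires if $z^\ell>0$. We choose $n'$ and $\vartheta$ below.

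At layer $\ell$, a node of height $\ell$ attends to its children, and every other token attends only to itself. Child number $j\in\{0,\dots,n-1\}$ has score $T(n\mathbf 1[\text{it fires}]+j)$. Its value is $-1$ if it fires and $+1$ otherwise. Take $Q$ uniform on the unmasked entries of each row. For large $T$, condition (4) holds surely.

As $T\to\infty$, the rows converge uniformly to categorical ones. By (3), it suffices to treat this limit, in which a node receives $+1$ exactly when none of its children fires. Distinct subtrees are independent, so below the root the firing probabilities evolve by

$$f(\pi)=\epsilon_0+(1-2\epsilon_0)(1-\pi)^n,\qquad\epsilon_0=\Phi(-1/\sigma)\le\frac1{2n}.$$

For large $K$ we have $f(K/(2n))>K/(2n)$ and $f(2K/n)<2K/n$. So $f$ has a fixed point $\pi_*$ between these two values, and

$$|f'(\pi_*)|=\frac{n(\pi_*-\epsilon_0)}{1-\pi_*}\ge\frac K4 .$$

Choose $\vartheta$ with $\Phi(-\vartheta)=\pi_*$. For large $K$ this gives $\vartheta\ge\sqrt K$. At $s=0$, the firing probability of a leaf has derivative $\Phi'(\vartheta)/\sigma_0\ge\sqrt K\,\pi_*/\sigma_0$.

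Choose $n'=\lfloor1/\pi_*\rfloor$. The root then contributes the factor $(1-2\epsilon_0)n'(1-\pi_*)^{n'-1}\ge c/\pi_*$. By the chain rule,

$$\mathtt{Lip}(F;0)\ge c\,\sigma_0^{-1}\sqrt K\,(K/4)^{L-1}.$$

The tree has at most $2e^{KL}$ nodes. ∎
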